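# NONUNIQUENESS OF POSITIVE SOLUTIONS TO THE BELLMAN EQUATION IN A BLACK–SCHOLES MARKET WITH LÉVY-DRIVEN STOCHASTIC COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

We study the semilinear integro-differential equation obtained by Delong and Klüppelberg for optimal investment and consumption when the market coefficients depend on a subordinator-driven Ornstein–Uhlenbeck process. We show that their assumptions do not imply uniqueness of positive classical solutions, even if the jumps have all exponential moments. In that case the solution is unique among functions of exponential growth, but for every faster rate of growth we construct a market with a continuum of solutions growing at most at that rate. If the potential in the equation is also Lipschitz, with slope below a bound set by the critical exponential moment, we give a necessary and sufficient condition for uniqueness without growth restrictions. The condition fails in Delong and Klüppelberg's numerical example.

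## 1. Introduction

The standard way of solving an investment and consumption problem is to find a smooth solution of its Hamilton–Jacobi–Bellman equation and to read off the strategy. It is therefore important to know whether the equation determines its solution. For the model of Barndorff-Nielsen and Shephard [1], the pure investment problem leads to a linear equation [5]; see also [11] for a martingale approach. Delong and Klüppelberg [7] allow consumption and general coefficients of linear growth. They construct a classical solution of the resulting semilinear equation as the unique fixed point of a Feynman–Kac operator in a space of exponentially bounded functions.

At the end of Section 5 of [7], this fixed point is said to be the only classical solution, and no growth condition is stated. Within their function space the statement is correct. In this paper, we ask how far beyond that space it holds. The value function and the optimal strategy found in [7] are not affected by our results.

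Our first goal is to show that no exponential moment assumption gives uniqueness among positive classical solutions. Given any function $\kappa(y)\to\infty$, we construct a market which satisfies all hypotheses of [7], is driven by a compound Poisson process with all exponential moments, and has a continuum of solutions of order at most $e^{y\kappa(y)}$ (Theorem 6.1). A bounded $\kappa$ is impossible. The market differs from a Barndorff-Nielsen and Shephard market only in the drift of the stock, and the unperturbed market has a unique solution. Under the hypotheses of [7], uniqueness therefore cannot be decided from the law of the factor.

Our second goal is to show that it can be so decided when the potential in the equation is Lipschitz and its slope is subcritical. Uniqueness then fails exactly when the Laplace exponent of the subordinator has a nonintegrable singularity at a finite point (Theorem 6.2). No regularity of the Lévy measure is needed. Exponentially distributed jumps, which are used in the numerical example of [7], give nonuniqueness.

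There are good reasons to expect positivity to replace a growth condition. It does so for the heat equation by Widder's theorem [16], for the fractional heat equation [2], and for a large class of symmetric Lévy operators [10]. These operators are translation invariant. For nonlocal Ornstein–Uhlenbeck operators, uniqueness of bounded classical solutions is proved in [15]. For second-order equations, Murata [14] showed that rapidly growing coefficients can destroy Widder's property. Our potentials are nonnegative and grow linearly, as do their derivatives. The link between nonuniqueness, strict local martingales and explosion is well established for diffusion models; see [3, 4]. The integral condition in Theorem 6.2 appears in Borovkov and Novikov [6], as a hypothesis for martingale identities involving exit times.

In our construction, we choose a positive eigenfunction and the Lévy measure together, and then read off the potential. A Lyapunov argument in the manner of Khasminskii [12] shows that the Feynman–Kac semigroup loses mass on this eigenfunction. The uniqueness proof combines Föllmer's exit measure [8] with the Mecke formula. Its main step offsets a change of the initial state by moving one late jump. This idea is adapted from the comparison of canonical and grand canonical Gibbs measures [9].

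Section 2 recalls the market, and Section 3 formulates the uniqueness problem. The construction is carried out in Section 4, and Lipschitz potentials are treated in Section 5. The main theorems and an example are given in Section 6.

## 2. The financial market

Let $L$ be a driftless subordinator with Lévy measure $\nu$, and put
$$\psi(w)=\int_{z>0}(e^{wz}-1)\,\nu(dz),\qquad \bar w=\sup\{w:\psi(w)<\infty\}.$$
For $\lambda>0$, the factor started at $y>0$ is
$$Y^y(t)=e^{-\lambda t}\Big(y+\int_0^te^{\lambda s}\,dL(\lambda s)\Big).\tag{2.1}$$
The interest rate is $r(Y)$, and the stock has drift $\mu(Y)$ and volatility $\sigma(Y)$. The investor has utility $x^\gamma$, $0<\gamma<1$, and holds a fraction $\pi\in[0,1]$ of wealth in the stock. The assumptions of [7] on the coefficients are:

- **(A1)** $r\ge0$, $\mu\ge0$ and $\sigma^2>0$ are continuous and grow at most linearly, with $\sigma^2(y)\le A_\sigma+B_\sigma y$.
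- **(A2)** Their derivatives are continuous and grow at most linearly.
- **(A3)** $\sigma$ is bounded away from zero on $\mathcal D_2=\{0<\mu-r<(1-\gamma)\sigma^2\}$.

By Lemma 3.2 of [7], the function
$$Q(y)=r(y)+\max_{\pi\in[0,1]}\big\{\pi(\mu(y)-r(y))-\tfrac12\pi^2(1-\gamma)\sigma^2(y)\big\}\tag{2.2}$$
is continuously differentiable, and $0\le Q(y)\le A+By$ with $A,B\ge0$. The moment assumption of [7] is

- **(B)** $\bar w>(2+\gamma)\gamma(B\vee B_\sigma)/\lambda$.

We call $q=\gamma Q$ the *potential*. These assumptions imply
$$q\in C^1,\qquad 0\le q(y)\le a+\lambda by\quad\text{for some }a\ge0,\ 0\le b<\bar w.\tag{2.3}$$
Since $\lambda\int_0^sY^y(t)\,dt=y+L(\lambda s)-Y^y(s)$, we have
$$\int_0^sq(Y^y(t))\,dt+wY^y(s)\le as+w\,(y+L(\lambda s)),\qquad w\ge b.\tag{2.4}$$
For $w<\bar w$, this supplies integrable majorants for the expectations below. The letter $C$ denotes constants which may change from line to line.

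## 3. Formulation of the uniqueness problem

Put $p=\gamma/(1-\gamma)$ and
$$\mathcal G\phi(y)=-\lambda y\phi'(y)+\lambda\int_{z>0}(\phi(y+z)-\phi(y))\,\nu(dz)+q(y)\phi(y).$$
Equation (3.14) of [7] is
$$\partial_tf+\mathcal Gf+(1-\gamma)f^{-p}=0,\qquad f(T,\cdot)=1.\tag{3.1}$$
By a *classical solution* we mean a positive function, continuous on $[0,T]\times(0,\infty)$ and continuously differentiable for $t<T$, for which the integral converges when $t<T$ and (3.1) holds pointwise.

We write $f(t)$ for $f(t,\cdot)$ and define
$$P_s\phi(y)=\mathbb E\big[e^{\int_0^sq(Y^y(t))dt}\phi(Y^y(s))\big],$$
$$(\mathcal Lf)(t)=P_{T-t}1+(1-\gamma)\int_0^{T-t}P_s[f(t+s)^{-p}]\,ds.$$
Under (A1)–(A3) and (B), the operator $\mathcal L$ has a fixed point $\hat f\ge1$ which is a classical solution. The value function is $x^\gamma\hat f$, and the optimal consumption rate is $x\hat f^{-1/(1-\gamma)}$; see Propositions 4.3 and 5.3 and Theorem 6.1 of [7].

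The next two lemmas use only (2.3). The first is the contraction argument of [7] with an added term.

**Lemma 3.1.** *For every measurable $u\ge0$, there is exactly one measurable $f\ge1$ with*
$$f=u+\mathcal Lf.\tag{3.2}$$
*It satisfies $1\le f-u\le Ce^{by}$.*

*Proof.* By (2.4), $P_se^{b\,\cdot}\le e^{a's}e^{b\,\cdot}$ with $a'=a+\lambda\psi(b)$. Hence $1\le\mathcal Lf\le Ce^{by}$ for all $f\ge1$. In the norm
$$\|g\|=\sup_{t,y}e^{-(a'+2)(T-t)-by}|g(t,y)|,$$
the operator $g\mapsto\int_0^{T-t}P_sg(t+s)\,ds$ has norm at most $1/2$. The function $(1-\gamma)x^{-p}$ is $\gamma$-Lipschitz on $[1,\infty)$. Thus $g\mapsto\mathcal L(u+g)$ is a contraction on $\{g\ge1:\|g\|<\infty\}$. $\square$

**Lemma 3.2.** *Let $f$ be a classical solution. Then $u=f-\mathcal Lf$ is continuous and nonnegative, $u(T)=0$, and*
$$Z^y(s)=e^{\int_0^sq(Y^y(t))dt}\,u(s,Y^y(s)),\qquad 0\le s\le T,$$
*is a martingale when stopped at $\tau_n=\inf\{s:L(\lambda s)\ge n\}\wedge T$. If $f\le Ce^{wy}$ for some $w<\bar w$, then $f=\hat f$.*

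*Proof.* The function $\int|f(t,y+z)-f(t,y)|\,\nu(dz)$ is locally bounded for $t<T$. For $z\le1$, this follows from smoothness. For $z>1$, it follows from positivity and the equation. By Itô's formula,
$$M(s)=e^{\int_0^sq(Y^y)}f(s,Y^y(s))+(1-\gamma)\int_0^se^{\int_0^tq(Y^y)}f(t,Y^y(t))^{-p}\,dt$$
is a positive local martingale on $[0,T)$. It is a.s. continuous at $T$, so it is a supermartingale on $[0,T]$. Starting from an arbitrary time in the same way, we obtain $f\ge\mathcal Lf\ge1$. Continuity of $\mathcal Lf$ follows by dominated convergence.

The process $M$ is bounded before $\tau_n$, and $M(\tau_n)$ is integrable. Hence $M$ stopped at $\tau_n$ is a martingale. The same is true of $Z^y(s)=M(s)-\mathbb E[M(T)\mid\mathcal F(s)]$.

If $f\le Ce^{wy}$ with $w<\bar w$, then $\sup_sM(s)$ is integrable by (2.4), for every starting point and time. Thus $u=0$, and Lemma 3.1 gives $f=\hat f$. $\square$

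## 4. Existence of further solutions

Fix $b_0\ge2$ and a positive function $\kappa$ with $\kappa(y)\to\infty$. We construct $\nu$, $q$ and a positive function $h$ with $\mathcal Gh=\alpha h$.

The logarithmic derivative of $h$ will tend to infinity. The drift and jump terms of $\mathcal Gh/h$ are then both superlinear, and they must cancel up to $O(y)$, together with their derivatives. We achieve this by building $h$ from widely separated, nearly identical pieces, with one jump size leading from each piece to the next.

Set
$$y_1=2,\qquad m_k=e^{y_k^2},\qquad y_{k+1}=m_k^2,\qquad z_k=y_{k+1}-y_k,\qquad I_k=[y_k,y_{k+1}].$$
Choose positive integers $n_i$ with $n_{i+1}\ge y_{n_i+3}$. Define $\theta$ on $[0,\infty)$ by $\theta(0)=b_0+1$, by $\theta'(x)=i^{-1}\sin^2(\pi x)$ on $[n_i,n_i+1]$, and by $\theta'=0$ elsewhere. Then $\theta\uparrow\infty$. By taking the $n_i$ large enough, we ensure that $\theta+2\le\kappa$ near infinity.

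Write $\theta_k=\theta(k)$ and $\eta_k=\theta(y_{k+3})-\theta_k$. The interval $[k,y_{k+3}]$ meets at most one of the intervals $(n_i,n_i+1)$. If it meets the $i$th, then $k\le n_i$, $\eta_k\le1/(2i)$ and $\theta_k\le b_0+2+\log i$. Consequently,
$$\theta_k\to\infty,\qquad\theta_k=O(k),\qquad\theta_k\eta_k\to0.\tag{4.1}$$

Define the $C^2$ functions
$$H_k(y)=\frac{c_k}{\cosh(y-y_k)}\exp\Big(\int_0^{y-y_k}\theta(k+|x|)\,dx\Big),$$
where $c_1=1$ and $c_{k+1}$ is determined by $H_{k+1}(m_k)=H_k(m_k)$. Take smooth cutoffs $0\le\chi_k\le1$ which vanish outside $[m_{k-1}/2,\,2m_k]$, equal one on $[m_{k-1}/2+1,\,2m_k-1]$, and have uniformly bounded first and second derivatives. For $k=1$, there is no cutoff on the left. For $y\ge0$, put
$$H=\sum_k\chi_kH_k,\qquad h(y)=\frac{H(y)}{1+y},$$
and let
$$\nu=\sum_k\nu_k\delta_{z_k},\qquad\nu_k=(\theta_k-b_0)\,z_k\,\frac{c_k}{c_{k+1}}.$$
Note that $H>0$, and that $H=H_k$ on $[2m_{k-1},m_k/2]$. All asymptotic statements in this section refer to $k\to\infty$ and are uniform in $y$.

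**Lemma 4.1.** *On $I_k$,*
$$|(\log h)'-\theta_k|\le1+o(1),\qquad(\log h)''=O(1).\tag{4.2}$$
*For large $k$,*
$$\nu_k\le e^{-(\theta_{k+1}+1/2)z_k}.\tag{4.3}$$
*In particular, $\nu$ is finite, $\bar w=\infty$, $h\le Ce^{y\kappa(y)}$, and $h$ grows faster than every exponential.*

*Proof.* We have $|(\log H_k)''|\le2$ and
$$0\le(\log H_k)'(y)-\theta_k+\tanh(y-y_k)\le\eta_k,\qquad0\le y\le y_{k+2}.\tag{4.4}$$
Let $\rho_k=\log(H_{k+1}/H_k)$. On $[0,y_{k+1}]$,
$$\rho_k'(y)=\tanh(y-y_k)+\tanh(y_{k+1}-y)+o(1).$$
For large $k$, this is at least $1/2$ on $I_k$ and at least $-1$ on $[0,y_k]$. Since $\rho_k(m_k)=0$, we obtain
$$\frac{H_k}{H_{k+1}}\le e^{-(y-m_k)/2}\ \text{ on }[m_k,y_{k+1}],\qquad\frac{H_{k+1}}{H_k}\le e^{-m_k/5}\ \text{ on }[0,m_k/2+1].\tag{4.5}$$

Put $U_k=H_k/(H_k+H_{k+1})=(1+e^{\rho_k})^{-1}$. On $I_k$, we have $|U_k'|+|U_k''|\le CU_k(1-U_k)$ and
$$H=(H_k+H_{k+1})(1-e_k),\qquad e_k=(1-\chi_k)U_k+(1-\chi_{k+1})(1-U_k).\tag{4.6}$$
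By (4.5), $e_k$ and its first two derivatives are $O(e^{-m_k/5})$. Now (4.2) follows from (4.4) and the identity
$$(\log(H_k+H_{k+1}))'=U_k(\log H_k)'+(1-U_k)(\log H_{k+1})'.$$

Finally,
$$c_k\le H_k(m_k)=H_{k+1}(m_k)\le2c_{k+1}e^{-(\theta_{k+1}+1)(z_k-m_k)}.$$
This gives (4.3), because $\log(2\theta_kz_k)+(\theta_{k+1}+1)m_k=o(z_k)$. The growth statements follow by integrating (4.2). $\square$

The next lemma gives the required cancellation. Let $R_j(y)=\nu_jh(y+z_j)/h(y)$.

**Lemma 4.2.** *The series $\sum_j(jR_j+|R_j'|)$ has a summable majorant on every bounded set. Moreover,*
$$\frac{R_k+R_{k+1}}{1+y}=\theta_k-b_0+o(1)\quad\text{in }C^1(I_k),\tag{4.7}$$
$$\sum_{j\ne k,k+1}(R_j+|R_j'|)=o(y)\quad\text{on }I_k.\tag{4.8}$$

*Proof.* If $0\le y\le y_{j+1}$, then $H(y+z_j)=H_{j+1}(y+z_j)$. Therefore,
$$\frac{R_j(y)}{1+y}=(\theta_j-b_0)\,\frac{z_j}{1+y+z_j}\,e^{d_j(y)}\,\frac{H_j(y)}{H(y)},\tag{4.9}$$
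where
$$d_j(y)=\int_0^{y-y_j}\big(\theta(j+1+|x|)-\theta(j+|x|)\big)\,dx.$$
We have $|d_j'|\le\eta_j$. The integral telescopes, so that also
$$|d_j(y)|=\int_j^{j+1}\big(\theta(x+|y-y_j|)-\theta(x)\big)\,dx\le\eta_j.$$

*The terms $j=k,k+1$.* By (4.5), $(1+y)U_k=O(m_k)$ on $I_k$, whereas $z_k\sim m_k^2$. Together with (4.6), this gives, in $C^1(I_k)$,
$$\frac{z_k}{1+y+z_k}\frac{H_k}H=U_k+O(m_k^{-1}),\qquad\frac{z_{k+1}}{1+y+z_{k+1}}\frac{H_{k+1}}H=1-U_k+O(m_k^{-1}).$$
Hence the error in (4.7) is $O(\theta_k(\eta_k+\eta_{k+1}+m_k^{-1}))$, which tends to zero by (4.1).

*The terms $j\ge k+2$.* Multiplying the second inequalities in (4.5) for the indices $k+1,\dots,j-1$ gives $H_j\le e^{-m_{j-1}/5}H_{k+1}$ on $[0,y_{k+1}]$. On $I_k$, we have $H_{k+1}\le2H$, so (4.9) and (4.2) yield
$$R_j\le Cj(1+y)e^{-m_{j-1}/5},\qquad|R_j'|\le CjR_j.$$
These terms sum to $o(y)$. For fixed large $k$, the same bounds hold on $[0,y_{k+1}]$ with a constant depending on $k$. This proves the first assertion of the lemma.

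*The terms $j\le k-1$.* For $y\in I_k$, we have $|(\log h)'-\theta_k|\le2$ on $[y,y+z_j]$. Thus
$$|R_j'|\le4R_j,\qquad R_j\le Ce^{(\theta_k+2)y_{j+1}}.$$
If $j\le k-2$, the last bound is at most $m_{k-1}\le\sqrt y$ for large $k$. It is also at most $\sqrt y$ if $j=k-1$ and $y\ge m_k/4$. In the remaining case, $[y,y+z_{k-1}]\subset[y_k,m_k/2]$. There $H=H_k$, and $(\log h)'\le\theta_k+\eta_k$ by (4.4). Hence (4.3) gives $R_{k-1}\le1$. The total contribution is at most $5k\sqrt y=o(y)$. $\square$

We now define the potential by
$$q(y)=\alpha+\lambda\Big(y(\log h)'(y)-\sum_jR_j(y)+|\nu|\Big),\qquad|\nu|=\sum_j\nu_j,$$
so that $\mathcal Gh=\alpha h$.

**Proposition 4.3.** *If the constant $\alpha$ is large enough, then $q\in C^1[0,\infty)$ and*
$$\lambda(b_0-2)y\le q(y)\le C+\lambda(b_0+2)y,\qquad|q'(y)|\le C(1+y).\tag{4.10}$$
*For every $T>0$, the function*
$$u(t)=e^{\alpha(T-t)}h-P_{T-t}h\tag{4.11}$$
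*is nonnegative, and $u(t,y)/h(y)\to e^{\alpha(T-t)}$ as $y\to\infty$ for each $t<T$.*

*Proof.* By Lemmas 4.1 and 4.2, $q$ is continuously differentiable, and on $I_k$ we have $|q(y)-\lambda b_0y|\le\lambda(1+o(1))y$ and $q'(y)=O(y)$. Increasing $\alpha$ gives the lower bound in (4.10) on the remaining bounded interval.

By Itô's formula, $e^{-\alpha s+\int_0^sq(Y^y)}h(Y^y(s))$ is a positive local martingale. Hence $e^{-\alpha s}P_sh$ is nonincreasing in $s$, and $u\ge0$.

For $\tilde h=h/(1+y)$, we compute
$$\frac{(\mathcal G-\alpha)\tilde h}{\lambda h}=\frac y{(1+y)^2}-\sum_j\frac{R_j}{1+y}\cdot\frac{z_j}{1+y+z_j}.$$
On $I_k$, the last fraction is at least $1/3$ for $j\ge k$. By (4.7), the right-hand side tends to $-\infty$. So there is a $y^*$ with $(\mathcal G-\alpha)\tilde h\le-h$ on $[y^*,\infty)$.

If $y\ge y^*e^{\lambda T}$, then $Y^y\ge y^*$ on $[0,T]$. Itô's formula and Fatou's lemma give, for $0<\tau\le T$,
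$$\tau e^{-\alpha\tau}P_\tau h(y)\le\int_0^\tau e^{-\alpha s}P_sh(y)\,ds\le\frac{h(y)}{1+y}.$$
This proves the limit. $\square$

**Proposition 4.4.** *Let $u$ be given by (4.11). For each $c\ge0$, the solution of $f=cu+\mathcal Lf$ is a classical solution of (3.1), and $f\le Ch$. Different values of $c$ give different solutions.*

*Proof.* The bound follows from Lemmas 3.1 and 4.1. The solutions are distinct because $f-\mathcal Lf=cu$. It remains to prove smoothness and the equation.

Put $F(t,x)=f(t,xe^{-\lambda t})$. We condition on the first jump in $P_{T-t}h$ and in $\mathcal Lf$, and use $\mathcal Gh=\alpha h$ for the remaining term. This gives the integrated equation
$$F(t,x)=1+J(t,x)+\int_t^T\Xi(s,x,F(s,x))\,ds,\tag{4.12}$$
where
$$\Xi(s,x,F)=(q(xe^{-\lambda s})-\lambda|\nu|)F+(1-\gamma)F^{-p},$$
$$J=\lambda\sum_j\nu_jJ_j,\qquad J_j(t,x)=\int_t^TF(s,x+z_je^{\lambda s})\,ds.$$
The series converges locally uniformly by Lemma 4.2. In particular, $F$ is continuous in $t$. A substitution gives
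$$J_j(t,x)=\int_{x+z_je^{\lambda t}}^{x+z_je^{\lambda T}}F\Big(\frac1\lambda\log\frac{\xi-x}{z_j},\,\xi\Big)\frac{d\xi}{\lambda(\xi-x)}.\tag{4.13}$$
Here $x$ enters $F$ only through the time argument. Thus $J$ is continuous, and Gronwall's inequality applied to (4.12) shows that $F$ is jointly continuous. By (4.12) again, $\partial_tF$ exists and is continuous. Lemma 4.2 then gives
$$F+|\partial_tF|\le C(1+y)\theta(y)h(y),\qquad y=xe^{-\lambda t}.$$

We may now differentiate (4.13). For $x$ in a compact set,
$$\nu_j|\partial_xJ_j|\le\frac{C\nu_j}{z_j}\sup_{s\le T}\,(F+|\partial_tF|)(s,x+z_je^{\lambda s})\le Cj\sup_{s\le T}R_j(xe^{-\lambda s}),$$
where we used $\theta(y_{j+3})=O(j)$. By Lemma 4.2, $J\in C^1$.

Finally, (4.12) is an ordinary differential equation for $F-J$, whose right-hand side is $C^1$ in the unknown and in the parameter $x$. Hence $F\in C^1$, and differentiating (4.12) gives (3.1). $\square$

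## 5. Uniqueness for Lipschitz potentials

We return to a general subordinator satisfying (2.3), and assume in addition:

- **(L)** $q'$ is bounded, and $\sup q'<\lambda\bar w$.

We choose the constants so that $|q'|\le\lambda\ell$ and $q'\le\lambda b$, with $0\le b<\bar w$. The decisive condition is:

- **(N)** $\bar w<\infty$ and $\int_0^{\bar w}\psi(w)\,dw=\infty$.

By Tonelli's theorem, the divergence in (N) is equivalent to $\int_{z>1}z^{-1}e^{\bar wz}\nu(dz)=\infty$.

Let $f$ be a classical solution, and let $u$ and $Z^y$ be as in Lemma 3.2. We represent $u$ by measures on exploding sequences of jumps. Let $\Gamma$ be the set of configurations $\omega$ of points $(s,z)\in(0,T)\times(0,\infty)$ which have an explosion time $\zeta\in(0,T]$ in the following sense: all points have $s<\zeta$, the sizes $z$ have a finite sum up to each time $t<\zeta$, and their total sum is infinite. For $t<\zeta$, formula (2.1) defines $Y^y(t)$ on $\Gamma$. We write $\omega_t$ for the restriction of $\omega$ to times in $(0,t]$, and $N$ for the configuration of jumps of $L(\lambda\,\cdot)$.

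By Lemma 3.2, the laws of $N_{\tau_n}$ under $Z^y(\tau_n)\mathbb P$ are consistent. Since $u(T)=0$, these measures are carried by $\{\tau_n<T\}$. Kolmogorov's extension theorem gives a measure $\mathbb Q_y$ on $\Gamma$, of mass $u(0,y)$, such that
$$\mathbb Q_y[F(\omega_t);\,\zeta>t]=\mathbb E[Z^y(t)F(N_t)],\qquad0\le t<T,\tag{5.1}$$
for all measurable $F\ge0$. The sets $\{\omega_t\in\cdot,\ \zeta>t\}$ form a generating $\pi$-system. Put
$$\mathbb M_y=\exp\Big(-\int_0^\zeta\big(q(Y^y(t))-q(Y^1(t))\big)\,dt\Big)\,\mathbb Q_y.$$
The exponent is bounded in absolute value by $\ell|y-1|$, so the mass of $\mathbb M_y$ is locally bounded in $y$. For $s<\zeta$, define
$$\Delta(s,z,\omega)=\int_s^\zeta\big(q(Y^1(t)+ze^{-\lambda(t-s)})-q(Y^1(t))\big)\,dt.$$
Then
$$-\lambda\ell z(\zeta-s)\le\Delta\le bz(1-e^{-\lambda(\zeta-s)}).\tag{5.2}$$

**Lemma 5.1.** *For every measurable $\Phi\ge0$,*
$$\mathbb M_y\Big[\sum_{(s,z)\in\omega}\Phi(s,z,\omega\setminus\{(s,z)\})\Big]=\lambda\int_0^T\!\!\int\mathbb M_{y+ze^{\lambda s}}\big[\Phi(s,z,\omega)e^{\Delta(s,z,\omega)};\,s<\zeta\big]\,\nu(dz)\,ds.\tag{5.3}$$
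*Each $\mathbb M_y$ is carried by the set $\Gamma_0$ of configurations in which, for every $K$, the sizes not exceeding $K$ have a finite sum.*

*Proof.* The Mecke formula ([13], Theorem 4.1) states that
$$\mathbb E\sum_{(s,z)\in N}\Phi(s,z,N\setminus\{(s,z)\})=\lambda\iint\mathbb E\,\Phi(s,z,N)\,\nu(dz)\,ds.$$
Let $y'=y+ze^{\lambda s}$. Inserting the point $(s,z)$ leaves $Y^y$ unchanged before $s$ and turns it into $Y^{y'}$ from $s$ onwards. By (5.1), we obtain (5.3) with $\mathbb Q$ in place of $\mathbb M$ and with
$$\exp\Big(\int_0^s\big(q(Y^y(t))-q(Y^{y'}(t))\big)\,dt\Big)$$
in place of $e^\Delta$, whenever $\Phi=1_{\{s\le t<\zeta\}}\Phi_0(s,z,\omega_t)$.

Both sides define finite measures on $\{s\le t_0<\zeta,\ 1/n\le z\le n\}$. By the $\pi$-system argument, they agree there. Countably many such sets cover $\{s<\zeta\}$, so the identity holds for all $\Phi$. Multiplying by the densities of $\mathbb M_y$ and $\mathbb M_{y'}$ gives (5.3).

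For the last assertion, take $\Phi=z1_{\{z\le K\}}$. The right-hand side of (5.3) is finite because $\int_{z\le K}z\,\nu(dz)<\infty$. $\square$

A configuration in $\Gamma_0$ has arbitrarily large jumps, and their times tend to $\zeta$. We use them to show that $\mathbb M_y$ depends exponentially on $y$.

**Lemma 5.2.** *Fix $y>0$. There is a measurable $\Theta:\Gamma_0\to\mathbb R$, unchanged by inserting a point before $\zeta$, such that for all $x\ge0$,*
$$e^{x\Theta-|\Theta|-2\ell}\,\mathbb M_y\le\mathbb M_{y+x}\le e^{x\Theta+|\Theta|+2\ell}\,\mathbb M_y.\tag{5.4}$$

*Proof.* Fix $\delta\in(0,1]$. For a point $(s,z)$, define $s^+$ by $ze^{\lambda s^+}=ze^{\lambda s}+\delta$, so that $ds^+/ds=e^{\lambda(s-s^+)}$. For $n\ge1$, select the finitely many points of $\omega$ which have the smallest size exceeding $n$. Let $\xi_n(\omega)$ be the average over the selected points of
$$1_{\{s^+<\zeta\}}\,e^{\lambda(s-s^+)}\exp\big(\Delta(s^+,z,\omega')-\Delta(s,z,\omega')\big),\qquad\omega'=\omega\setminus\{(s,z)\}.$$
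In the difference of the two $\Delta$ terms, each of the intervals $(s,s^+)$ and $(s^+,\zeta)$ contributes at most $\ell\delta$ in absolute value. Hence $0\le\xi_n\le e^{2\ell}$.

Inserting a point of size $z_0<n$ does not alter the selection, and it changes this difference by at most $2\lambda\ell z_0(\zeta-s)$. Its effect on $\xi_n$ therefore tends to zero as $n\to\infty$.

Let $E=\{\omega_t\in\cdot,\ \zeta>t\}$ be a set in the $\pi$-system, and let $\xi_n^t$ retain only the terms of $\xi_n$ with $s>t$. Apply (5.3) at $y+\delta$, substitute $s^+$ for $s$, and apply (5.3) at $y$. The weight of a point in the average depends only on sizes, and $y+\delta+ze^{\lambda s}=y+ze^{\lambda s^+}$. We obtain
$$\mathbb M_{y+\delta}[1_E\,\xi_n^t]=\mathbb M_y[1_E\,\varphi_n],$$
where $\varphi_n$ is the proportion of selected points with $ze^{\lambda s}>ze^{\lambda t}+\delta$. For each $\omega\in E\cap\Gamma_0$, eventually $\xi_n^t=\xi_n$ and $\varphi_n=1$. Thus
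$$\mathbb M_y(E)=\lim_n\mathbb M_{y+\delta}[1_E\,\xi_n].\tag{5.5}$$
This holds for every starting point, with the same functions $\xi_n$.

Take a finite measure dominating all $\mathbb M_{y+k\delta}$, $k\ge0$. By weak compactness in $L^2$ and Mazur's lemma, there are finite convex combinations $\bar\xi_n$ of $\xi_n,\xi_{n+1},\dots$ which converge almost everywhere. The function $\xi=\limsup_n\bar\xi_n$ is invariant under insertion, and (5.5) gives
$$\mathbb M_{y+k\delta}=\xi\,\mathbb M_{y+(k+1)\delta},\qquad k\ge0.$$
In particular, $\mathbb M_y\le e^{2\ell}\mathbb M_{y+\delta}$ for all $y>0$ and $\delta\in(0,1]$.

Now take $\delta=1$. The set $\{\xi=0\}$ is null for every $\mathbb M_{y+k}$. Put $\Theta=-\log\xi$ outside this set and $\Theta=0$ on it. Then $\mathbb M_{y+k}=e^{k\Theta}\mathbb M_y$. Comparing $x$ with its neighbouring integers proves (5.4). $\square$

**Proposition 5.3.** *Under (L), if (3.1) has a classical solution other than $\hat f$, then (N) holds.*

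*Proof.* By Lemma 3.1, $u\not\equiv0$. After shortening the horizon, we may assume that $u(0,y)>0$ for some $y$. Take $\Theta$ from Lemma 5.2 and put $\Lambda=\Theta e^{\lambda\zeta}$. On $\{|\Theta|\le K\}$, the measure $\mathbb M_{y+ze^{\lambda s}}$ lies between two positive constant multiples of
$$\exp\big(z\Lambda e^{-\lambda(\zeta-s)}\big)\,\mathbb M_y.$$

We first show that $\Lambda\le\bar w$, $\mathbb M_y$-almost everywhere. Otherwise, there are $K$, $w>\bar w$ and $t_1<t_2$ for which
$$E=\big\{|\Theta|\le K,\ \zeta>t_2,\ \Lambda e^{-\lambda(\zeta-t_1)}-\lambda\ell(\zeta-t_1)\ge w\big\}$$
has positive measure. Let $D=(t_1,t_2]\times(1,\infty)$, and use (5.3) with
$$\Phi(s,z,\omega)=\frac{1_E(\omega)1_D(s,z)}{1+\#(\omega\cap D)}.$$
The left-hand side is at most $\mathbb M_y(\Gamma)$. By (5.2), the right-hand side is at least a positive multiple of $\int_{z>1}e^{wz}\nu(dz)=\infty$. This is a contradiction.

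Next, choose $K>0$ with $\mathbb M_y(|\Theta|\le K)>0$, and take $\Phi=1_{\{|\Theta|\le K\}}1_{\{z>1\}}$. The left-hand side of (5.3) is infinite, because $\Theta$ is invariant and there are infinitely many jumps exceeding one. With $w=\min\{\bar w,\,b+Ke^{\lambda T}\}$, the upper bound in (5.2) gives
$$\int_0^T\int_{z>1}\exp\big(z(b+(w-b)e^{-\lambda\tau})\big)\,\nu(dz)\,d\tau=\infty.$$
This forces $w=\bar w<\infty$. Since $b<\bar w$, a change of variable yields (N). $\square$

We turn to the converse. As in Proposition 5.3 of [7], differentiability in time will follow from differentiability in space. Suppose that $f$ and $\partial_yf$ are continuous for $t<T$, and that on each $[0,t_1]$, $t_1<T$, they are bounded by $Ce^{wy}$ with some $w<\bar w$. Suppose also that
$$f(t-s)=P_sf(t)+\int_0^sP_{s'}\Psi(t-s+s')\,ds',\qquad0\le s\le t<T,\tag{5.6}$$
with $\Psi$ bounded and continuous. Itô's formula and (2.4) give $(P_sf(t)-f(t))/s\to\mathcal Gf(t)$. Hence the left time derivative of $f$ is the continuous function $-\mathcal Gf-\Psi$. It follows that $f\in C^1$ and $\partial_tf+\mathcal Gf+\Psi=0$ for $t<T$.

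**Proposition 5.4.** *Under (L) and (N), equation (3.1) has a continuum of classical solutions, each bounded by a multiple of $e^{\bar wy}$.*

*Proof.* Write $\tau=T-t$. For $b<w<\bar w$, let $u_w(t)$ be the function $P_\tau e^{w\,\cdot}$, multiplied by the constant which makes $u_w(0,1)=1$. Differentiation under the expectation and the Markov property give
$$\partial_yu_w(t)=we^{-\lambda\tau}u_w(t)+\int_0^\tau e^{-\lambda s}P_s[q'u_w(t+s)]\,ds.\tag{5.7}$$
Since $P_su_w(t+s)=u_w(t)$, we obtain $g_w(\tau)\le\partial_y\log u_w\le G(\tau)$, where
$$g_w(\tau)=(w+\ell)e^{-\lambda\tau}-\ell,\qquad G(\tau)=b+(\bar w-b)e^{-\lambda\tau}.$$
By (5.6) with $\Psi=0$, we have $\partial_tu_w+\mathcal Gu_w=0$. Therefore, with $C$ independent of $w$,
$$\lambda\psi(g_w(\tau))-C(1+y)\le-\partial_t\log u_w\le\lambda\psi(G(\tau))+C(1+y).$$
As $G(\tau)<\bar w$ for $\tau>0$, the Arzelà–Ascoli theorem gives a sequence $w\uparrow\bar w$ along which $u_w\to u>0$, locally uniformly for $t<T$. Integrating first in $t$ at $y=1$, and then in $y$, we find
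$$u_w(t,y)\le C\exp\Big(G(\tau)y-\lambda\int_\tau^T\psi(g_w(s))\,ds\Big)\le Ce^{G(\tau)y}.$$
These bounds pass to $u$, with $w=\bar w$. By (N), $u(t)\to0$ locally uniformly as $t\to T$.

Dominated convergence gives $P_su(t+s)=u(t)$ for $t+s<T$. It also gives (5.7) for $u$, with $w=\bar w$ and a continuous right-hand side, since the integrand in (5.7) is bounded by $\lambda\ell u_w(t,y)$. Thus $|\partial_yu|\le Ku$ with $K=\bar w+\ell$, and both $u$ and $\partial_yu$ extend continuously by zero to $t=T$.

For $c\ge0$, put $f_0=cu+1$ and $f_{n+1}=cu+\mathcal Lf_n$. We claim that $\partial_yf_n$ is continuous and that $|\partial_yf_n|\le Ke^\tau f_n$. This follows by induction. Indeed, $|\partial_yP_s\phi|\le P_s(\ell|\phi|+|\phi'|)$, and $P_s1\le(\mathcal Lf_n)(t)$ for $s\le\tau$, so
$$|\partial_y\mathcal Lf_n|\le\ell\,\mathcal Lf_n+\gamma K\int_0^\tau e^{\tau-s}P_s1\,ds\le Ke^\tau\mathcal Lf_n.$$
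The claim and the mean value theorem imply
$$\big|f_n^{-p-1}\partial_yf_n-f_{n-1}^{-p-1}\partial_yf_{n-1}\big|\le|\partial_y(f_n-f_{n-1})|+C|f_n-f_{n-1}|.$$
Here, at each point, the claim is applied to the smaller of $f_n$ and $f_{n-1}$. In the norm of Lemma 3.1, we conclude that
$$\|\partial_y(f_{n+1}-f_n)\|\le\tfrac12\|\partial_y(f_n-f_{n-1})\|+C\|f_n-f_{n-1}\|.$$
The last terms decrease geometrically. Hence $f_n$ and $\partial_yf_n$ converge locally uniformly. The limit satisfies $f=cu+\mathcal Lf$, and therefore (5.6) with $\Psi=(1-\gamma)f^{-p}$. It is a classical solution bounded by $Ce^{\bar wy}$, and it determines $c$. $\square$

## 6. Optimality of the uniqueness class

We can now state the main result.

**Theorem 6.1.** *Let $\lambda>0$, $\gamma\in(0,1)$ and $0<\varepsilon<\beta-(1-\gamma)$. Let $\kappa$ be a positive function with $\kappa(y)\to\infty$ as $y\to\infty$. There exist a compound Poisson subordinator $L$ with all exponential moments, and a function $\mu\in C^1$ with*
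$$(\beta-\varepsilon)y\le\mu(y)\le C+(\beta+\varepsilon)y,\qquad|\mu'(y)|\le C(1+y),$$
*such that the market with drift $\mu$, $r=0$ and $\sigma^2(y)=y$ satisfies (A1)–(A3) and (B), and the following hold for every $T>0$.*

1. *Equation (3.1) has a continuum of classical solutions, each bounded by a multiple of $e^{y\kappa(y)}$.*
2. *The only classical solution bounded by $Ce^{wy}$ for some finite $C$ and $w$ is $\hat f$.*
3. *If $\mu(y)$ is replaced by $\beta y$ and $L$ is kept, then (3.1) has exactly one classical solution.*

*Proof.* Apply Section 4 with
$$b_0=\frac{2\beta-(1-\gamma)}\varepsilon>2,$$
and with $D\kappa(Dy)$ in place of $\kappa(y)$, where $D=2\lambda/(\gamma\varepsilon)$. Let $q$ be the resulting potential. Let $L$ have Lévy measure $\sum_k\nu_k\delta_{Dz_k}$, and set
$$\mu(y)=\gamma^{-1}q(y/D)+\tfrac12(1-\gamma)y.$$
The bounds on $\mu$ follow from (4.10). Since $\mu(y)>(1-\gamma)y$, the set $\mathcal D_2$ is empty and the maximum in (2.2) is attained at $\pi=1$. Thus (A1)–(A3) hold, and $\gamma Q(y)=q(y/D)$. Condition (B) holds because $\bar w=\infty$.

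If $f$ is one of the solutions in Proposition 4.4, then $f(t,y/D)$ solves (3.1) for this market. Together with Lemma 4.1, this proves the first assertion. The second is Lemma 3.2. For the third, the potential is linear and $\bar w=\infty$, so (L) holds, (N) fails, and Proposition 5.3 applies. $\square$

Propositions 5.3 and 5.4 and Lemma 3.2 give our second theorem.

**Theorem 6.2.** *Assume (A1)–(A3), (B) and (L), and let $T>0$. Equation (3.1) has a classical solution other than $\hat f$ if and only if*
$$\bar w<\infty\qquad\text{and}\qquad\int_{z>1}\frac{e^{\bar wz}}z\,\nu(dz)=\infty.$$
*In that case, there is a continuum of classical solutions bounded by multiples of $e^{\bar wy}$, and none of them other than $\hat f$ is bounded by $Ce^{wy}$ with $w<\bar w$.*

**Remark 6.3.** In the Barndorff-Nielsen and Shephard model, $Q$ is a maximum of affine functions with bounded slopes. It is therefore Lipschitz and convex, so $Q'\le B$, and (L) follows from (B). Theorem 6.1 shows that (L) cannot be dropped from Theorem 6.2 for general coefficients.

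**Example 6.4.** Example 6.3 of [7] has
$$\gamma=\tfrac34,\quad\lambda=\tfrac16,\quad r=0,\quad\mu(y)=0.1+0.5y,\quad\sigma^2(y)=y,\quad\nu(dz)=7.5e^{-15z}dz.$$
Here $Q(y)=0.1+0.375y$ and $\bar w=15>12.375$, so (B) and (L) hold. Since $\psi(w)=w/(2(15-w))$, condition (N) holds as well. Up to a constant factor, the function $u$ of Proposition 5.4 is
$$u(t,y)=e^{-\tau/120}\,(e^{\tau/6}-1)^{40/71}\exp\Big(\frac{27+213e^{-\tau/6}}{16}\,y\Big),\qquad\tau=T-t.$$
One checks directly that $\partial_tu+\mathcal Gu=0$ and $u(T)=0$. For every $c>0$, equation (3.1) has a classical solution $f\ge1+cu$. At any $t<T$, the consumption rate $xf^{-4}$ read off from this solution tends to zero as $c\to\infty$.

By contrast, if the stationary law of the factor is inverse Gaussian, then $\psi(w)$ is a constant multiple of $w(\bar w-w)^{-1/2}$; see [1]. This singularity is integrable. Under the hypotheses of Theorem 6.2, the classical solution is then unique.

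## 7. Conclusions

Under the assumptions of [7], uniqueness extends to all positive classical solutions bounded by $Ce^{wy}$ with $w<\bar w$. As a statement about all markets satisfying those assumptions, this is sharp. For finite $\bar w$, uniqueness can fail at the exponent $\bar w$ itself. For $\bar w=\infty$, it can fail at any prescribed superexponential rate.

Under the additional condition (L), an integral test on the Lévy measure decides whether a growth condition is needed. We do not know how fast $q'$ may grow, between the bounded and the linear case, before this test ceases to be valid.
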